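# The exact sample exponent of posterior predictive evaluation

Claude

*Autonomous unpublished manuscript*

## Abstract

The Monte Carlo estimator of a predictive posterior density (PPD) deteriorates rapidly with three factors: the latent dimension $d$, the size $m$ of the test set relative to the size $n$ of the training set, and the mismatch $\Delta$ between the two. We determine how much of this difficulty any estimator can remove when the posterior is strongly log-concave and is available through samples. For a Gaussian likelihood and $m/n=d^{o(1)}$, the optimal number of samples satisfies
$$\log K^*=(1+o(1))\max\left\{\frac{(\log d)^2}{\log(1+n/m)},\ \frac{\Delta^2}{2}\right\}.$$
The first term is necessary even for posteriors with condition number $1+o(1)$. The upper bound rests on a dimension-free inequality: up to an explicit factor, the KL divergence between two predictive distributions is log-convex in $\log(1+n/m)$.

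## 1 Introduction

Inference methods are often scored on held-out data. If a method returns a distribution $q(z)$ after seeing training data $\mathcal D$, its score on test data $\mathcal D^*$ is the logarithm of
$$\mathrm{PPD}=\int p(\mathcal D^*|z)\,q(z)\,dz.$$
The naive estimator $R_K$ averages $p(\mathcal D^*|z_k)$ over $K$ samples from $q$. Agrawal and Domke [1] computed its signal-to-noise ratio and traced its failures to dimension, relative test size, and mismatch. Their remedy, learned importance sampling, evaluates the density of $q$. That is impossible when $q$ is implicit or only its samples have been stored.

As an example, take a Gaussian location model with a standard normal posterior, in the units of Section 2. By the criterion of Chatterjee and Diaconis [2], $R_K$ becomes accurate at
$$\log K\approx \frac d2\log\Big(1+\frac mn\Big)+\frac{\Delta^2}{2}.\tag{1}$$
This raises two questions. Which parts of (1) belong to the problem, and which only to the estimator? And which estimator makes the best use of the samples?

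Our first contribution (Section 2) is a lower bound for all estimators, with the exact leading constant. The cost of mismatch in (1) is unavoidable. The cost of dimension and test size is at least $(\log d)^2/\log(1+n/m)$.

Our second contribution (Section 3) is an inequality relating the scores of two posteriors at three test sizes. Very close agreement on small test sets, where Monte Carlo works, forces agreement on large ones.

Our final contribution (Section 4) is an estimator that attains the lower bound. It has no tuning parameters, and it pays only the larger of the two costs. It is not computationally efficient.

## 2 Analysis with sample access

Let each observation be $\mathcal N(z,\sigma^2I_d)$, and choose units with $\sigma^2=n$. The posteriors arising from log-concave, possibly improper, priors then form the class
$$\mathcal Q=\{\text{probability densities }e^{-V}\text{ on }\mathbb R^d:\ V(z)-|z|^2/2\text{ is convex}\}.$$
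We allow $q$ to be any member of $\mathcal Q$, exact or approximate. Write
$$\rho=\frac mn,\qquad \ell=\log\Big(1+\frac1\rho\Big),\qquad \mu_t=q*\mathcal N(0,I/t).$$
The test mean $y$ is sufficient and $y|z\sim\mathcal N(z,I/\rho)$. So $\log\mathrm{PPD}$ equals $\log\mu_\rho(y)$ plus a known term.

Without mismatch, $y\sim\mu_\rho$. To model mismatch, we draw $y$ from
$$\nu^w(y)\propto e^{w\cdot y}\mu_\rho(y),\qquad |w|\le\Delta,$$
with $w$ unknown. Among distributions with its mean, $\nu^w$ is the closest to $\mu_\rho$ in KL divergence. For Gaussian $q$, it amounts to adding a fixed vector to every test response, as in [1]. For $q=\mathcal N(0,I)$, it moves the updated posterior by $|w|$ standard deviations of $q$ on average.

An *evaluator* is any possibly randomized function of $y$ and of $K$ independent samples from $q$, drawn independently of $y$. It *succeeds* if its output is within one nat of $\log\mu_\rho(y)$. Let $K^*$ be the least $K$ at which some evaluator succeeds with probability at least $2/3$ for every $q\in\mathcal Q$ and $|w|\le\Delta$.

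All asymptotic statements refer to the regime
$$d\to\infty,\qquad |\log\rho|=o(\log d),\qquad \Delta=\Delta_d\ge0\text{ arbitrary}.\tag{2}$$

**Theorem 1.** *We have $\log K^*=(1+o(1))\Lambda$, where*
$$\Lambda=\max\{\Lambda_0,\ \Delta^2/2\},\qquad \Lambda_0=(\log d)^2/\ell .$$

This follows from Theorems 2 and 6 below. Compared with (1):

1. Dimension enters through $(\log d)^2$ instead of $d$.
2. Test size enters through $1/\log(1+n/m)$ instead of $\log(1+m/n)$.
3. Mismatch is free, to leading order, until $\Delta=\sqrt{2/\ell}\,\log d$. Beyond that point it alone sets the cost.

> **Example.** Take $d=10^5$ and $m/n=0.1$. The first term of (1) is about $4766$, whereas $\Lambda_0\approx55$. Mismatch takes over at $\Delta\approx10.5$. These figures compare leading terms and are not finite-sample guarantees.

The lower bound is as follows.

**Theorem 2.** *Fix $\varepsilon\in(0,1)$ and any sequence of evaluators.*

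*(a) If $\log K\le(1-\varepsilon)\Lambda_0$, the success probability is $o(1)$ for $w=0$ and some $q=e^{-V}$ with $I\preceq\nabla^2V\preceq(1+o(1))I$.*

*(b) If $\Delta\to\infty$ and $\log K\le(1-\varepsilon)\Delta^2/2$, the success probability is at most $1/2+o(1)$ for some $q\in\mathcal Q$ and $|w|\le\Delta$.*

The proof is in Appendix C. For (a), we perturb a Gaussian by a random tensor of order about $\log d/\ell$. The PPD is sensitive to the tensor's coefficient in the direction of $y$. That coefficient is invisible in the samples, which are all nearly orthogonal to $y$.

Theorem 1 needs the randomness of the test data. Consider a test set centered exactly on the posterior, like the matched datasets in Proposition 2 of [1]. This seemingly favorable case is exponentially hard for every evaluator (Appendix D).

**Proposition 3.** *Fix $\rho>0$. For some $c>0$ and all large $d$, there are $q_0,q_1\in\mathcal Q$ with mean zero and $\mathrm{TV}(q_0,q_1)\le e^{-cd}$ whose log PPDs at $y=0$ differ by at least $cd$.*

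## 3 Analysis across test sizes

Take $q,q'\in\mathcal Q$ and define
$$G(t)=\mathrm{KL}(\mu_t\,\|\,\mu'_t),\qquad s(t)=\log(1+1/t).$$
If $q$ is the true posterior, $G(t)$ is the expected log PPD that $q'$ loses on a test set of relative size $t$.

**Theorem 4.** *Let $t_1>t>t_0>0$, and define $\alpha$ by $s(t)=(1-\alpha)s(t_1)+\alpha s(t_0)$. In every dimension,*
$$G(t)\le(1+t_1)\,G(t_1)^{1-\alpha}\,G(t_0)^{\alpha}.$$

The proof is in Appendix E. Klartag and Putterman [5] proved a log-convexity property for the $\chi^2$ divergence, whose underlying evolution is linear. That divergence can be exponentially large in $d$, or infinite. In contrast, $G(t_1)=O(t_1d)$ whenever the two means are close, and our application depends on this.

The log density ratio behind $G$ evolves nonlinearly. However, its gradient solves a linear system whose extra coefficient is bounded by the log-concavity of $q'$. That is enough for an approximate monotonicity formula.

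One consequence limits what the PPD can reveal about an inference method (Appendix F).

**Corollary 5.** *If $q,q'\in\mathcal Q$ share all moments of degree at most $J$, where $J\ge\max\{1,\rho\}$, then*
$$G(\rho)\le e\,(J+2)^2\,d\,\Big(\frac m{n+m}\Big)^{J+1}.$$

So about $\log d/\ell$ moments determine the score.

## 4 Projected evaluation

Let $\mathcal B$ consist of the sets $\{z:\theta\cdot z-t|z|^2/2>x\}$ with $\theta\in\mathbb R^d$, $t\ge0$, and $x\in\mathbb R$. These balls and halfspaces include the superlevel sets of every possible test likelihood. Put
$$h_1(q,q')=\sup_{B\in\mathcal B}\big|\sqrt{q(B)}-\sqrt{q'(B)}\big|.$$
Define $h_2\ge h_1$ in the same way, using intersections of two members of $\mathcal B$.

Let $q_K$ be the empirical distribution of the samples. The naive estimator is the PPD of $q_K$. We first project $q_K$ onto $\mathcal Q$.

> **ProjectedEvaluation**$(y,z_1,\dots,z_K)$
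> 1. Choose $\hat q\in\mathcal Q$ minimizing $h_2(\hat q,q_K)$ to within $K^{-1/2}$.
> 2. Return $\log\hat\mu_\rho(y)$, where $\hat\mu_\rho=\hat q*\mathcal N(0,I/\rho)$.

The choice can be made measurably from a countable Hellinger-dense subset of $\mathcal Q$. It does not depend on $y$, $\rho$, or $\Delta$.

**Theorem 6.** *There are universal constants $C_0,C$ with the following property. Let $q\in\mathcal Q$, $K\ge2$, and $\eta^2:=C_0d\log K/K\le1/4$. With probability at least $1-1/K$ over the samples, both statements below hold with $q'=\hat q$.*

*(a) Put $s_0=\log(1+100d)$. Whenever $0<s_1<s(t)<s_0$,*
$$G(t)\le C\Big(1+\frac1{s_1}\Big)^2d\,\Big(\frac{\log K}{K}\Big)^{(s(t)-s_1)/s_0}.$$

*(b) Fix $\varepsilon\in(0,1)$. In regime (2), if $\log K\ge(1+\varepsilon)\Lambda$ and $d$ is large, then*
$$\sup_{|w|\le\Delta}\ \mathbb E_{y\sim\nu^w}\big|\log\hat\mu_\rho(y)-\log\mu_\rho(y)\big|\le d^{-c_\varepsilon}.$$
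*Here $c_\varepsilon>0$, and the threshold on $d$ does not depend on $q$.*

The proof is in Appendix G. The samples determine the predictive distribution very accurately at test size $t\approx1/d$, and Theorem 4 carries that accuracy to larger sizes. Mismatch then raises the divergence by only $d^{o(1)}\Delta^2$, which a second use of Theorem 4 removes. This is why the two costs do not add.

Part (a) also covers small test sets without mismatch. If $m/n=d^{-1/k}$ for a fixed $k>1$, then $d^{k+\varepsilon}$ samples suffice (take $s_1=1$). In the same setting, (1) asks for about $\exp(d^{1-1/k}/2)$.

Without mismatch, the guarantee extends to regression. If $X^\top X\preceq\rho\sigma^2I$, responses $\mathcal N(Xz,\sigma^2I)$ can be generated as $Xy+\mathcal N(0,\sigma^2I-XX^\top/\rho)$. Taking signs gives probit regression. In both cases, data processing bounds the predictive KL divergence by $G(\rho)$.

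## 5 Discussion

**Conclusions.** Theorem 1 gives the exact exponent of sample-based evaluation in the three factors of [1]. Most of the cost of dimension is due to the naive estimator. The cost of large mismatch is shared by every estimator.

**Limitations.** We do not give an efficient algorithm for the projection. The exact formula assumes strong log-concavity, a Gaussian likelihood, and mismatch by exponential tilting. The lower bounds concern sample access, so they do not apply to learned importance sampling.

**Related Works.** The closest sample-size results are [2, 3, 4], and the closest technique is that of [5]. Appendix A gives details.

## References

1. A. Agrawal and J. Domke. Understanding and mitigating difficulties in posterior predictive evaluation. arXiv:2405.19747, 2024.
2. S. Chatterjee and P. Diaconis. The sample size required in importance sampling. *Ann. Appl. Probab.*, 2018.
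3. A. Block and A. Shetty. Partition function estimation under bounded $f$-divergence. arXiv:2602.23535, 2026.
4. Z. Goldfeld, K. Greenewald, J. Niles-Weed, and Y. Polyanskiy. Convergence of smoothed empirical measures with applications to entropy estimation. *IEEE Trans. Inf. Theory*, 2020.
5. B. Klartag and E. Putterman. Spectral monotonicity under Gaussian convolution. arXiv:2107.09496, 2021.
6. S. Agmon and L. Nirenberg. Lower bounds and uniqueness theorems for solutions of differential equations in a Hilbert space. *Comm. Pure Appl. Math.*, 1967.
7. C.-C. Poon. Unique continuation for parabolic equations. *Comm. PDE*, 1996.
8. Learning a distribution can be exponentially easier than learning its score. arXiv:2612.27425, 2026.
9. K. Gatmiry, J. Kelner, and H. Lee. Learning mixtures of Gaussians using diffusion models. arXiv:2404.18869, 2024.
10. Do Ngoc Tuan and Dao Quang Hiep. Optimal recovery from moments and polynomial-time density estimation for Gaussian location mixtures. arXiv:2611.36890, 2026.
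11. Y. Yatracos. Rates of convergence of minimum distance estimators and Kolmogorov's entropy. *Ann. Statist.*, 1985.
12. S. Compton and J. Li. Density estimation for Hellinger via minimum-distance estimators: mixtures of Gaussians, log-concave, and more. arXiv:2606.11469, 2026.
13. A. Montanari and E. Richard. A statistical model for tensor PCA. *NeurIPS*, 2014.
14. R. Tomioka and T. Suzuki. Spectral norm of random tensors. arXiv:1407.1870, 2014.
15. D. Bakry, I. Gentil, and M. Ledoux. *Analysis and Geometry of Markov Diffusion Operators*. Springer, 2014.
16. S. Boucheron, O. Bousquet, and G. Lugosi. Theory of classification: a survey of some recent advances. *ESAIM Probab. Stat.*, 2005.

## A Related Works

Chatterjee and Diaconis [2] show that importance sampling needs about $e^{\mathrm{KL}}$ samples when the log weights concentrate. Block and Shetty [3] give matching bounds for arbitrary estimators in terms of a coverage profile, with no geometric assumptions. Goldfeld et al. [4] obtain error $e^{O(d)}K^{-1/2}$ for smoothed empirical measures, and an exponential lower bound for entropy estimation without a shape constraint. Theorem 1 measures exactly what strong log-concavity saves in PPD evaluation.

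Polynomial approximation of scores is a known route to quasi-polynomial learning of smoothed distributions, for example Gaussian mixtures [9]. Our concern is the exact exponent, and we do not approximate scores. Optimal recovery of a Gaussian convolution from moments is studied in [10], for dimension small relative to the degree. Corollary 5 addresses the opposite regime.

The calculus in Appendix E is the Ornstein–Uhlenbeck form of that of Klartag and Putterman [5, Section 2]. A version retaining the curvature term is used for polynomial approximation in [8], which credits an announcement by Bizeul and Klartag. Controlling a Rayleigh quotient under a bounded perturbation is the classical method of Agmon and Nirenberg [6]; see also [7]. The new step here is to apply these tools to the difference of two scores, which yields an inequality for KL divergence.

The projection is a minimum-distance estimator in the tradition of [11], and Hellinger versions appear in [12]. The lower bound draws on the spiked tensor model [13] and uses the net argument of [14].

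## B Preliminaries

The following facts hold for every $q\in\mathcal Q$ [15].

- **(S1)** $\mathrm{Cov}_q\preceq I$. More generally, a $b$-strongly convex potential gives covariance at most $I/b$.
- **(S2)** $\mathbb E_qe^{f-\mathbb E_qf}\le e^{L^2/2}$ for every $L$-Lipschitz $f$.
- **(S3)** $W_2(p,q)^2\le2\,\mathrm{KL}(p\|q)\le\mathbb E_p|\nabla\log(p/q)|^2$.

Let $M(w)=\mathbb E_qe^{w\cdot z}$ and $q^w=e^{w\cdot z}q/M(w)\in\mathcal Q$. Completing the square gives
$$e^{w\cdot y}\mu_t(y)=M(w)\,e^{|w|^2/2t}\,\big(q^w*\mathcal N(0,I/t)\big)(y-w/t).\tag{3}$$

If $q_1\propto fq_0$ with $0\le f\le1$, then
$$\mathrm{TV}(q_0,q_1)\le q_0(f<1),\qquad \frac{\mu_{1,\rho}(y)}{\mu_{0,\rho}(y)}=\frac{\mathbb E_{q_0}[f\,|\,y]}{\mathbb E_{q_0}f}.\tag{4}$$

Let $q,q'\in\mathcal Q$ have means $\bar z,\bar z'$. Convexity of KL under the independent coupling, together with (S1), gives
$$G(t)\le t\big(d+|\bar z-\bar z'|^2/2\big).\tag{5}$$

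For $y\sim\mu_t$, the law of $\theta=ty$ has density $Z(\theta)=\mathbb E_qe^{\theta\cdot z-t|z|^2/2}$ relative to $\mathcal N(0,tI)$. Since $\mathrm{KL}\le\chi^2$,
$$G(t)\le\mathbb E_{\theta\sim\mathcal N(0,tI)}\big[(Z-Z')^2/Z'\big].\tag{6}$$

In regime (2) we have $\ell=o(\log d)$ and $1/\ell\le1+\rho=d^{o(1)}$. In particular, $\Lambda_0/\log d\to\infty$.

## C Proof for Theorem 2

Let $J$ be the largest even integer at most $(1-\varepsilon/2)\log d/\ell$. Then $J\to\infty$ and $J=d^{o(1)}$. Set
$$\gamma=\frac{\rho}{1+\rho}=e^{-\ell},\qquad \kappa=d^{-\varepsilon/16},\qquad A=\log d,$$
$$\beta=A\gamma^{-J/2}=d^{1/2-\varepsilon/4+o(1)},\qquad R=4\sqrt{dJ\log(5J)}=d^{1/2+o(1)}.$$
For $T\in(\mathbb R^d)^{\otimes J}$, let $\|T\|$ be the supremum of $\langle T,x_1\otimes\dots\otimes x_J\rangle$ over unit vectors. Define
$$\phi(z)=\frac z{\sqrt{|z|^2+\kappa d}},\qquad H_T(z)=\beta\langle T,\phi(z)^{\otimes J}\rangle,\qquad q_T\propto e^{-(1+\kappa)|z|^2/2+H_T}.$$
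Write $\mu_T=q_T*\mathcal N(0,I/\rho)$. For a unit vector $v$, put $f_v(z)=(v\cdot\phi(z))^J\in[0,1]$. Call $y$ *typical* if $\big||y|\sqrt{\gamma/d}-1\big|\le\sqrt\kappa$.

**Lemma 7.** *The following hold for large $d$, uniformly over $\|T\|\le3R$.*

*(i) The density $q_T$ is even, and the Hessian of its potential lies between $I$ and $(1+2\kappa)I$.*

*(ii) A draw $y\sim\mu_T$ is typical with probability $1-o(1)$.*

*(iii) For every unit $v$, $\ \beta^2\,\mathbb E_{q_T}f_v^2\le\exp(-(1-9\varepsilon/16-o(1))\Lambda_0)$.*

*(iv) For typical $y$ and $v=y/|y|$, $\ \beta\,\mathbb E_{q_T}[f_v|y]=A+o(1)$.*

*Proof.* We have $|\phi|\le1$. The first and second directional derivatives of $\phi$ are at most $(\kappa d)^{-1/2}$ and $C/(\kappa d)$ in norm. Hence, for large $d$,
$$|\nabla H_T|\le\frac{3\beta RJ}{\sqrt{\kappa d}}\le\kappa\sqrt d,\qquad \|\nabla^2H_T\|_{\rm op}\le\frac{C\beta RJ^2}{\kappa d}\le\kappa.$$
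Since $J$ is even, this proves (i).

By (S3), $q_T$ is within $\kappa\sqrt d$ of $\mathcal N(0,I/(1+\kappa))$ in $W_2$. So $W_2(\mu_T,\mathcal N(0,I/\gamma))\le2\kappa\sqrt d$, and $\mathbb E\big||y|\sqrt{\gamma/d}-1\big|=O(\kappa)$. Markov's inequality gives (ii).

The mean of $q_T$ is zero, so (S2) gives $\mathbb E(v\cdot z)^{2J}\le(CJ)^J$. Thus
$$\beta^2\mathbb Ef_v^2\le d\Big(\frac{CJ}{\kappa d}\Big)^J=\exp\big(-(1-\varepsilon/16-o(1))J\log d\big).$$
Since $J\log d=(1-\varepsilon/2-o(1))\Lambda_0$, this proves (iii).

For (iv), the conditional law $q_T(\cdot|y)$ is proportional to $e^{H_T}$ times $\mathcal N\big(\frac{\rho y}{1+\kappa+\rho},\frac I{1+\kappa+\rho}\big)$. By (S3), it is within $O(\kappa\sqrt d)$ of $\mathcal N(\gamma y,(1-\gamma)I)$ in $W_2$. Under that Gaussian, and therefore under $q_T(\cdot|y)$,
$$\mathbb E\,\frac{v\cdot z}{\sqrt d}=\sqrt\gamma+O(\sqrt\kappa),\qquad \mathbb E\,\frac{|z|}{\sqrt d}=1+O(\sqrt\kappa).$$
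By (S2), both quantities are within $\sqrt\kappa$ of their means, except with conditional probability $4e^{-\kappa d/2}$. When they are, $v\cdot\phi(z)=\sqrt\gamma+O(\sqrt\kappa)$. Since $J\sqrt{\kappa/\gamma}=d^{-\varepsilon/32+o(1)}$, we then have
$$\beta f_v=A\big(1+O(J\sqrt{\kappa/\gamma})\big)=A+o(1).$$
The exceptional event changes the expectation by $O(\beta e^{-\kappa d/2})=o(1)$. ∎

**Proof of Theorem 2(a).** Let $T$ have independent standard normal entries. The unit sphere has a $1/(2J)$-net of size at most $(5J)^d$, and $\|T\|$ is at most twice the maximum over $J$-tuples from this net. A union bound gives $\mathbb P(\|T\|\le R)\to1$.

Condition $T$ on $\|T\|\le3R$. Then draw $y\sim\mu_T$ and the samples from $q_T$. It suffices to show that the average success probability is $o(1)$.

Put $v=y/|y|$ and decompose $T=T^\perp+\xi v^{\otimes J}$ orthogonally. We have $|\xi|\le\|T\|$, so $\|T^\perp\|\le2\|T\|$. Hence, with probability $1-o(1)$, the point $y$ is typical and $\|T^\perp\|\le2R$. Condition on such a pair $(y,T^\perp)$. The admissible values of $\xi$ form an interval $\mathcal I$ with
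$$[-R,R]\subseteq\mathcal I\subseteq[-3R,3R].$$

*The score is sensitive to $\xi$.* Let $g(\xi)=\log\mu_T(y)$. By Lemma 7(iii) and (iv), uniformly on $\mathcal I$,
$$g'(\xi)=\beta\big(\mathbb E_{q_T}[f_v|y]-\mathbb E_{q_T}f_v\big)=A+o(1).$$
So any fixed output succeeds on a set of $\xi$ of length at most $2/(A-1)$.

*The test data leave $\xi$ uncertain.* Its conditional density on $\mathcal I$ is proportional to $e^{-\xi^2/2+g(\xi)}$. This is proportional to $e^{-(\xi-A)^2/2+r(\xi)}$, where $r$ is 1-Lipschitz and $r(A)=0$. The last expression is at most $e^{1/2}$ everywhere, and at least $e^{-3/2}$ on $[A-1,A+1]\subseteq\mathcal I$. So the conditional density is at most $4$.

*The samples do not reveal $\xi$.* The laws $q_T$, $\xi\in\mathcal I$, form an exponential family with Fisher information at most $\beta^2\mathbb E_{q_T}f_v^2$. By Lemma 7(iii),
$$K\cdot\mathrm{KL}(q_T\|q_{T^\perp})\le K\,\frac{(3R)^2}2\,e^{-(1-9\varepsilon/16-o(1))\Lambda_0}=o(1).$$
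By Pinsker's inequality, replacing the samples with samples from $q_{T^\perp}$ changes the success probability by $o(1)$.

After this replacement, the output is conditionally independent of $\xi$. It therefore succeeds with probability at most $8/(A-1)=o(1)$. ∎

**Proof of Theorem 2(b).** Write $x=e_1\cdot z$ and $b=(1-\varepsilon/4)\Delta$. Consider the two instances
$$q_0=\mathcal N(0,I),\quad w_0=(\Delta-\gamma)e_1;\qquad\quad q_1\propto e^{-(x-b)_+}q_0,\quad w_1=\Delta e_1.$$
Both densities are in $\mathcal Q$. By (4), $K\cdot\mathrm{TV}(q_0,q_1)\le Ke^{-b^2/2}\to0$.

The first test law is $\mathcal N((\Delta/\gamma-1)e_1,I/\gamma)$. For the second, note that
$$q_1^{w_1}\propto e^{-(b-x)_+}\,\mathcal N((\Delta-1)e_1,I).$$
By (4), this is within $o(1)$ of $\mathcal N((\Delta-1)e_1,I)$ in total variation. Since $\Delta-1+\Delta/\rho=\Delta/\gamma-1$, identity (3) shows that the two test laws are within $o(1)$. The same then holds for the evaluator's whole input.

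Draw $y$ from the first test law and $z$ from $q_0(\cdot|y)$. Then $x\sim\mathcal N(\Delta-\gamma,1)$, so (4) gives $\mathbb E[\mu_{1,\rho}(y)/\mu_{0,\rho}(y)]\to0$. The two scores thus differ by more than two nats with probability $1-o(1)$. Hence the two success probabilities sum to at most $1+o(1)$. ∎

## D Proof for Proposition 3

Fix $r$ with $1/(2+\rho)<r<1/2$. Let $q_0=\mathcal N(0,I/2)$ and $q_1\propto fq_0$, where $f=e^{-(rd-|z|^2)_+/2}$. Up to a constant, the potential of $q_1$ is $|z|^2/2+\max\{|z|^2,rd\}/2$. So $q_1\in\mathcal Q$.

Since $r<1/2$, the probability $q_0(f<1)$ is exponentially small. Since $q_0(\cdot|y=0)=\mathcal N(0,I/(2+\rho))$ and $r>1/(2+\rho)$, so is $\mathbb E_{q_0}[f|y=0]$. Both claims now follow from (4). ∎

## E Proof for Theorem 4

Use $s=s(t)$ as the time variable, so that $t=1/(e^s-1)$. A dot denotes $d/ds$. We have
$$\dot t=-t(1+t),\qquad\int_{s(t_1)}^\infty t\,ds=\log(1+t_1).\tag{7}$$

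Let $p=e^{-V}$ be the density of $x=e^{-s/2}y$ with $y\sim\mu_t$, and define $p'=e^{-V'}$ likewise. Then $G=\mathrm{KL}(p\|p')$. Both densities solve the Ornstein–Uhlenbeck equation $2\partial_sp=\triangle p+\nabla\cdot(xp)$, where $\triangle$ is the Laplacian.

Direct differentiation gives $\nabla^2V=(1+t)I-t(1+t)\mathrm{Cov}(z|x)$. The law of $z|x$ is $(1+t)$-strongly log-concave. So by (S1),
$$I\preceq\nabla^2V\preceq(1+t)I,\qquad I\preceq\nabla^2V'\preceq(1+t)I.\tag{8}$$

Higher derivatives of $V$ and $V'$ are multiples of conditional cumulants, which (S2) bounds uniformly in $x$. All functions below therefore grow at most polynomially, locally uniformly in $s$, while $p$ has Gaussian tails. This justifies each differentiation under the integral and each integration by parts.

Expectations, inner products, and norms are taken under $p$. Define
$$\mathcal L=-\triangle+\nabla V\cdot\nabla,\qquad\Box=\partial_s-\tfrac12\triangle-\tfrac12(x-2\nabla V)\cdot\nabla,$$
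acting coordinatewise on vector fields. Integration by parts and the product rule give
$$\frac d{ds}\mathbb Ef=\mathbb E\,\Box f,\qquad\Box(f^2)=2f\Box f-|\nabla f|^2,\qquad\Box\nabla f=\nabla\Box f+(\tfrac12I-\nabla^2V)\nabla f.\tag{9}$$
We also use $\langle\mathcal Lf,g\rangle=\mathbb E\,\nabla f\cdot\nabla g$ and Bochner's identity
$$\|\mathcal Lf\|^2=\mathbb E\big[|\nabla^2f|_{\rm HS}^2+\nabla f^\top\nabla^2V\,\nabla f\big].$$

Set $u=\log(p/p')$, $a=\nabla u$, and $F=\|a\|^2$.

**Lemma 8.** *We have $G(t)=\frac12\int_{s(t)}^\infty F\,ds$. Moreover, $\Box a=-\frac12a-Ba$ for a symmetric matrix field $B$ with $0\preceq B\preceq tI$.*

*Proof.* Both $\log p$ and $\log p'$ solve $2\partial_sf=\triangle f+|\nabla f|^2+x\cdot\nabla f+d$. Subtract the two equations and use $\nabla\log p+\nabla\log p'=-2\nabla V-a$. The result is $\Box u=-\frac12|a|^2$.

By (9), $\dot G=-F/2$. By (5), $G\to0$ as $s\to\infty$. This proves the first claim.

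Since $\nabla^2u=\nabla^2V'-\nabla^2V$, the last identity in (9) gives
$$\Box a=-\nabla^2u\,a+(\tfrac12I-\nabla^2V)a=(\tfrac12I-\nabla^2V')a.$$
Take $B=\nabla^2V'-I$ and use (8). ∎

If $F$ vanishes at some $s$, then $q=q'$, because Gaussian convolution is injective. The theorem is then trivial, so assume $F>0$.

**Lemma 9.** *Let $D=\langle\mathcal La,a\rangle$ and $N=D/F$. Then $N+t$ is nonincreasing in $s$.*

*Proof.* By (9) and Lemma 8,
$$\dot F=-D-F-2\langle a,Ba\rangle.\tag{10}$$
Since $D=\sum_i\mathbb E|\nabla a_i|^2$, (9) also gives
$$\dot D=2\langle\mathcal La,\Box a\rangle+\sum_i\mathbb E\big[|\nabla a_i|^2-2\nabla a_i^\top\nabla^2V\,\nabla a_i-|\nabla^2a_i|^2_{\rm HS}\big].$$
Bochner's identity and $\nabla^2V\succeq I$ bound the sum by $-\|\mathcal La\|^2$. Hence
$$\dot D\le-D-2\langle\mathcal La,Ba\rangle-\|\mathcal La\|^2.$$

Put $b=\mathcal La-Na$, so that $\|b\|^2=\|\mathcal La\|^2-ND$. Then
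$$F\dot N=\dot D-N\dot F\le-\|b\|^2-2\langle b,Ba\rangle\le\|Ba\|^2\le t^2F.$$
By (7), $\dot N+\dot t\le0$. ∎

**Proof of Theorem 4.** By (10) and $0\preceq B\preceq tI$,
$$-\frac d{ds}\log F=(N+t+1)+\omega(s),\qquad|\omega(s)|\le t.$$
Write $s_i=s(t_i)$. By Lemma 9 and (7), $\log F$ on $[s_1,\infty)$ is a convex function plus a function of total variation at most $\log(1+t_1)$. Therefore, for every $r\ge0$,
$$F(s(t)+r)\le(1+t_1)\,F(s_1+r)^{1-\alpha}F(s_0+r)^\alpha.$$
Integrate over $r$, and apply Hölder's inequality and Lemma 8. ∎

## F Proof for Corollary 5

Translate so that the common mean is zero. In (6), put $\theta=rg$ with $r=\sqrt t$ and $g\sim\mathcal N(0,I)$. The $k$th derivative of $e^{rg\cdot z-r^2|z|^2/2}$ at $r=0$ is a polynomial of degree at most $k$ in $z$. So the derivatives of $Z-Z'$ through order $J$ vanish at $r=0$.

Taylor's theorem, Cauchy–Schwarz, and (S2) give $|Z-Z'|\le r^{J+1}P(|g|)e^{t|g|^2}$ for $t\le1$, where the polynomial $P$ does not depend on $t$. Jensen's inequality gives $Z'\ge e^{-td/2}$. Thus $G(t)=O(t^{J+1})$ as $t\to0$, with $d$ and $J$ fixed.

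Choose $t_1$ with $s(t_1)=1/(J+1)<\ell$. Then $t_1\le J+1$. Letting $t_0\to0$ in Theorem 4 gives
$$G(\rho)\le(J+2)\,G(t_1)\,e^{1-(J+1)\ell}.$$
Finally, $G(t_1)\le(J+1)d$ by (5). ∎

## G Proof for Theorem 6

Put $t_0=1/(100d)$, so that $s(t_0)=s_0$. In the three lemmas, $q$ and $q'$ are arbitrary members of $\mathcal Q$.

**Lemma 10.** *If $h_1(q,q')\le\eta\le1/2$, then $G(t)\le9td$ for all $t$, and $G(t_0)\le C\eta^2$.*

*Proof.* Suppose $|\bar z-\bar z'|>4$, and cut by the hyperplane halfway between the means. By (S2), one side has mass at most $e^{-2}$ under $q$ and at least $1-e^{-2}$ under $q'$. This contradicts $h_1\le1/2$. So $|\bar z-\bar z'|\le4$, and (5) gives the first claim.

Translate so that $\bar z=0$, and let $B_x=\{\theta\cdot z-t_0|z|^2/2>x\}$. Then
$$|Z-Z'|\le\int_{\mathbb R}e^x|q(B_x)-q'(B_x)|\,dx\le\eta\int_{\mathbb R}e^x\big(\sqrt{q(B_x)}+\sqrt{q'(B_x)}\big)dx.$$
By Markov's inequality and (S2), both masses are at most $\min\{1,e^{-4x+16|\theta|+8|\theta|^2}\}$. Splitting the integral at zero gives $|Z-Z'|\le4\eta e^{8|\theta|+4|\theta|^2}$.

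Jensen's inequality gives $Z'\ge e^{-4|\theta|-t_0(d+16)/2}$. By (6),
$$G(t_0)\le C\eta^2\,\mathbb Ee^{18|\theta|^2}=C\eta^2(1-36t_0)^{-d/2}\le2C\eta^2.\qquad∎$$

**Lemma 11.** *Let $\varepsilon\in(0,1]$, $h_2(q,q')\le\eta$, and $\log(1/\eta^2)\ge(1+\varepsilon)|w|^2/2$. There is a constant $C_\varepsilon$ such that, with $\zeta=C_\varepsilon\eta^{\varepsilon^2/8}$,*
$$\frac{|M(w)-M'(w)|}{\max\{M(w),M'(w)\}}\le\zeta,\qquad h_1(q^w,q'^w)\le\sqrt{2\zeta}.$$

*Proof.* By symmetry, assume $M(w)\ge M'(w)$, and put $W=e^{w\cdot z}/M(w)$. Choose $\lambda=\varepsilon/2$ and $k=1+\lambda(1+\varepsilon/2)/2$. Then $k(1-\lambda/2)>1$.

By (S1), the function $r\mapsto\log M(rw)-r^2|w|^2/2$ is concave, and it vanishes at zero. Hence $M(kw)\le M(w)^ke^{k(k-1)|w|^2/2}$, and likewise for $M'$. So both $q(W>x)$ and $q'(W>x)$ are at most
$$S(x)=\min\{1,(x_0/x)^k\},\qquad x_0=e^{(k-1)|w|^2/2}\le\eta^{-\lambda(1+\varepsilon/2)/(1+\varepsilon)}.$$

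For $B\in\mathcal B$, the two masses of $B\cap\{W>x\}$ differ by at most $\min\{2\eta\sqrt S,S\}\le2\eta^\lambda S^{1-\lambda/2}$. Integrating over $x>0$ gives
$$|\mathbb E_qW1_B-\mathbb E_{q'}W1_B|\le C_\varepsilon\eta^\lambda x_0\le\zeta.$$

Taking $B=\mathbb R^d$ proves the first claim. For general $B$, we have $\mathbb E_qW1_B=q^w(B)$ and $|\mathbb E_{q'}W1_B-q'^w(B)|\le\zeta$. Thus $|q^w(B)-q'^w(B)|\le2\zeta$, which proves the second claim. ∎

Write $G^w$ for the function $G$ of the pair $(q^w,q'^w)$.

**Lemma 12.** *For $t_2>t_3>0$,*
$$G^w(t_3)\le\frac{2G(t_2)}{s(t_3)-s(t_2)}+t_2(1+t_2)|w|^2.$$

*Proof.* Use the notation of Appendix E. By (3), $G^w(t)=\mathrm{KL}(\tilde p\|\tilde p')$, where $\tilde p$ and $\tilde p'$ are the tilts of $p$ and $p'$ by $\exp(e^{s/2}w\cdot x)$. By (8), all four densities lie in $\mathcal Q$.

The tilts cancel in the ratio, so $\nabla\log(\tilde p/\tilde p')=a$. By (8), $a$ is $t$-Lipschitz. By (S3), $W_2(\tilde p,p)^2\le e^s|w|^2$. Using (S3) once more,
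$$G^w(t)\le\tfrac12\mathbb E_{\tilde p}|a|^2\le F(s)+t^2e^s|w|^2=F(s)+t(1+t)|w|^2.$$
Average over $s\in[s(t_2),s(t_3)]$. By Lemma 8, $G^w(t)\ge G^w(t_3)$ on this interval and $\int F\,ds\le2G(t_2)$. ∎

**Proof of Theorem 6.** We use the Vapnik–Chervonenkis relative deviation inequality [16, Theorem 5.1]. If a class of sets has shatter coefficient $\mathcal S$, then with probability at least $1-\delta$, every set $B$ in the class satisfies
$$|q(B)-q_K(B)|\le2\sqrt{\max\{q(B),q_K(B)\}}\ \sqrt{\frac{\log\mathcal S(2K)+\log(8/\delta)}K}.$$
The class $\mathcal B$ has VC dimension at most $d+2$. Its pairwise intersections therefore have $\mathcal S(2K)\le(2K+1)^{2d+4}$. Take $\delta=1/K$ and $C_0$ large. With probability at least $1-1/K$,
$$h_2(q,\hat q)\le2h_2(q,q_K)+K^{-1/2}\le\eta.$$
The rest of the proof is deterministic on this event.

*(a)* Define $t_1$ by $s(t_1)=s_1$, so that $t_1\le1/s_1$. Theorem 4 and Lemma 10 give
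$$G(t)\le(1+t_1)(9t_1d)^{1-\alpha}(C\eta^2)^\alpha\le C'(1+t_1)^2\,d\,\Big(\frac{\log K}K\Big)^\alpha.$$
Since $\alpha\ge(s(t)-s_1)/s_0$, the claim follows.

*(b)* Put $L=\log(1/\eta^2)$. Since $\Lambda/\log d\to\infty$, we have $L\ge(1+\varepsilon/2)\Lambda$ for large $d$. Let $\tau=\varepsilon/10$, and define $t_1>t_2>t_3>\rho$ by
$$s(t_1)=\tau\ell,\qquad s(t_2)=(1-2\tau)\ell,\qquad s(t_3)=(1-\tau)\ell.$$
All three are at most $1/(\tau\ell)=d^{o(1)}$. Also $\ell<s_0=(1+o(1))\log d$.

First consider the untilted pair. By (a),
$$G(t_2)\le d^{\,1-(1-3\tau)(1+\varepsilon/2)+o(1)}\le d^{-\varepsilon/20+o(1)}\le1.$$

Now fix $|w|\le\Delta$. Lemma 12 and $\Delta^2\le2L$ give $G^w(t_3)\le d^{o(1)}L$. Next apply Lemma 11 with $\varepsilon/2$ in place of $\varepsilon$, and then Lemma 10 to the tilted pair. This gives
$$G^w(t_0)+\big|\log\big(M(w)/\hat M(w)\big)\big|\le C_\varepsilon e^{-cL},\tag{11}$$
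where $c>0$ depends only on $\varepsilon$.

Apply Theorem 4 to the tilted pair at $t_3>\rho>t_0$. Here $\alpha\ge\tau\ell/s_0$. Put $x=\ell L/\log d$, so that $x\ge\log d$ and $L=d^{o(1)}x$. For some $c'>0$ depending only on $\varepsilon$,
$$G^w(\rho)\le d^{o(1)}\,x\,e^{-c'x}\le d^{-c'/2+o(1)}.\tag{12}$$

Finally, (3) shows that $G^w(\rho)=\mathrm{KL}(\nu^w\|\hat\nu^w)$ and that
$$\log\frac{\mu_\rho(y)}{\hat\mu_\rho(y)}=\log\frac{\nu^w(y)}{\hat\nu^w(y)}+\log\frac{M(w)}{\hat M(w)}.$$
Under $\nu^w$, the negative part of the first term has mean at most $\mathrm{TV}(\nu^w,\hat\nu^w)$. By Pinsker's inequality, that term has mean absolute value at most $G^w(\rho)+\sqrt{2G^w(\rho)}$. The bounds (11) and (12) are uniform in $q$ and $w$, which completes the proof. ∎
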